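# Global identification of discrete concentration graph models with one hidden variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient graphical condition for a discrete undirected graphical model with one hidden node to be globally identified at every point of an explicit parameter set. The set restricts only the two-factor interactions involving the hidden node. The same condition characterizes local identification and full rank of the parametrization. For a binary hidden variable the result covers every graph. For any number of hidden levels it covers every decomposable graph, and every graph under Kruskal's rank bound. We also examine the full rank criterion that Stanghellini and Vantaggi stated for parameters with no zero entry. It is correct, and yields global identification, for graphs without chordless four-cycles. In general it is neither sufficient nor necessary, and the property it was meant to describe is coNP-hard to decide.

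*Keywords:* contingency tables; decomposable graphs; finite mixtures; global identifiability; hidden variables; latent class; log linear models.

## 1. Introduction

A latent class model attributes the association among categorical variables to one unobserved variable. Association that remains within the classes can be described by an undirected graph. The classes can then be interpreted only if the observed distribution determines them. One would like to know this at every point of an explicit parameter set, because the usual asymptotic theory can fail at exceptional points [7].

For graphs without edges, Kruskal's theorem [10, 12] gives such a guarantee. In particular, $2r-1$ variables that separate $r$ classes suffice, and this number is sharp [16, 17]. Allman *et al.* [2] obtain generic identification from three conditionally independent blocks. Sufficient conditions are also known for mixtures of graphical models with an isolated node [4] and for mixtures of Bayesian networks of bounded degree [9]. Small Bayesian networks are classified in [3]. Alexandr *et al.* [1] compute the dimension of two-class mixtures of decomposable models, which decides local identification almost everywhere. To our knowledge, the only necessary and sufficient condition proposed for all graphs, and for every point of a parameter set, is that of Stanghellini and Vantaggi [15]. It concerns full rank of the parametrization when the hidden variable is binary and no parameter is zero.

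Our main theorem goes beyond that setting in three ways. It gives global identification, it allows all interactions among two or more observed variables to vanish, and it allows more than two hidden levels. Our condition differs from that of [15], and a change is unavoidable. We show that both implications of Theorem 1 of [15] fail. Moreover, unless P = NP, no efficiently checkable condition can replace theirs on their parameter set.

Section 2 describes the models and the notions of identification. Section 3 states the results, and Section 4 contains the derivations behind the main theorem. Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2. Discrete undirected graphical model

Consider an undirected graph on $\{0\}\cup O$, where $O=\{1,\dots,n\}$. A node $v\in O$ carries an observed variable $A_v$ with levels $0,\dots,l_v-1$, where $l_v\ge2$. Node $0$ carries a hidden variable $A_0$ with levels, or classes, $0,\dots,r-1$, where $r\ge2$. The set $S\subseteq O$ of neighbours of $0$ is assumed non-empty.

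For $B\subseteq O$, we write $G^B$ for the induced subgraph and $\bar G^B$ for its complement. A set is *complete* if its nodes are pairwise adjacent, and *stable* if they are pairwise non-adjacent. A *clique* is a maximal complete set. A graph is *decomposable* if it has no chordless cycle of length at least four. The largest size of a stable subset of $B$ is $\alpha(B)$. For $B\subseteq S$, put
$$T(B)=\{v\in S\setminus B:\ v\text{ has no neighbour in }B\}.$$

A *cell* is a vector $x=(x_v)_{v\in O}$ of levels, and its *support* is $\{v:x_v\ne0\}$. The cell with $x_v=a$ and zeros elsewhere is $ae_v$. Let $V_B$ be the space of functions with the corner point basis
$$\prod_{v\in I}\mathbf 1\{x_v=a_v\},\qquad I\subseteq B\text{ complete or empty},\quad a_v\neq0 .$$
It contains every function of the variables in a complete subset of $B$. By Möbius inversion, a function in $V_O$ vanishes on all cells supported in $B$ exactly when its coefficients with $I\subseteq B$ vanish.

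The expected count $\mu_k(x)$ of class $k$ and cell $x$ satisfies
$$\log\mu_k=f+g_k,\qquad f\in V_O,\quad g_0=0,\quad g_1,\dots,g_{r-1}\in V_S. \tag{1}$$
The parameter $\beta\in\mathbb R^p$ lists the coefficients of $f,g_1,\dots,g_{r-1}$. The observed table has mean $\mu=\sum_k\mu_k$, and $D(\beta)=\partial\mu/\partial\beta$. The constant term of $f$ only rescales $\mu$, so Poisson and multinomial sampling raise the same questions. If the supports of $x$ and $y$ are disjoint and no edge joins them, (1) gives
$$\mu_k(x+y)=\mu_k(x)\mu_k(y)/\mu_k(0). \tag{2}$$

The model is *globally identified* at $\beta$ if every $\beta'\in\mathbb R^p$ with $\mu'=\mu$ arises by permuting $\mu_0,\dots,\mu_{r-1}$. It is *locally identified* at $\beta$ if $\beta$ is isolated among the solutions of $\mu'=\mu$. Global identification implies local identification, and so does full column rank of $D(\beta)$.

For $v\in S$, let
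$$u_{vk}=\big(\mu_k(ae_v)/\mu_k(0)\big)_{a=0}^{l_v-1}.$$
This vector is proportional to the distribution of $A_v$ in class $k$, given that the other observed variables are at level $0$. Fix an integer $\kappa$ with $2\le\kappa\le r$ and $\kappa\le l_v$ for all $v\in S$. Our parameter set is
$$\Omega_\kappa=\{\beta:\ \text{for each }v\in S,\text{ any }\kappa\text{ of }u_{v0},\dots,u_{v,r-1}\text{ are linearly independent}\}.$$
Thus $\Omega_2$ asks only that these $r$ vectors be distinct. For $r=2$, it asks that each $A_v$, $v\in S$, have a non-zero two-factor interaction with $A_0$. In that case $\Omega_2$ contains the set $\Omega=(\mathbb R\setminus\{0\})^p$ used in [15].

## 3. Main results

Put
$$m=\Big\lceil\frac{2r-1}{\kappa-1}\Big\rceil,\qquad s=\Big\lceil\frac{r-1}{\kappa-1}\Big\rceil .$$
Then $m\ge3$ and $m\ge s+1$. Also, $m=3$ exactly when Kruskal's bound $3\kappa\ge2r+2$ holds.

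**Definition 1 (Identifying set).** An identifying set for a complete set $C\subseteq S$ is a stable subset of $T(C)$ with $s$ nodes.

An identifying set for a clique also serves for each of its subsets.

**Example 1.** Let $S=O$, let $G^S$ be a path, and take $\kappa=2$. The model is a mixture of $r$ non-homogeneous Markov chains, with $m=2r-1$ and $s=r-1$. A stable set of $m$ nodes exists exactly when $n\ge4r-3$. In that case $|T(C)|\ge4r-7$ for each clique $C$. Hence $\alpha(T(C))\ge2r-3\ge s$, and every clique has an identifying set.

**Theorem 1.** *Suppose that $3\kappa\ge2r+2$ or that $G^S$ is decomposable. Then the following are equivalent:*

- *(a) the model is globally identified at every $\beta\in\Omega_\kappa$;*
- *(b) $D(\beta)$ has full rank at every $\beta\in\Omega_\kappa$;*
- *(c) the model is locally identified at every $\beta\in\Omega_\kappa$.*

*They hold if and only if:*

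- *(i) $G^S$ has a stable set of $m$ nodes;*
- *(ii) every clique of $G^S$ has an identifying set.*

The proof is in Appendix B and rests on Section 4.

For a binary hidden variable, $\kappa=r=2$ and the theorem applies to every graph. The conditions then say that $S$ contains three pairwise non-adjacent nodes and that $T(C)\neq\varnothing$ for every clique $C$. The same two conditions apply for any $r$ when $\kappa=r$. The mixture of Example 1 is globally identified throughout $\Omega_2$ exactly when $n\ge4r-3$, even if all observed variables are binary. Since $\Omega_\kappa$ permits zero interactions, sufficiency passes to log linear submodels, such as those with pairwise interactions only.

We now turn to the smaller set $\Omega$, with $r=2$. Theorem 1 of [15] asserts that $D(\beta)$ has full rank throughout $\Omega$ if and only if (i) holds together with the following condition.

- (ii′) Every clique $C$ of $G^S$ with $|C|>1$ starts a sequence $C=S_0,\dots,S_q$ of complete subsets of $S$, of non-increasing size, such that $|S_q|=1$ and each node of $S_j$, $j<q$, is joined in $\bar G^S$ to a node of $S_{j+1}$.

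Condition (ii) corresponds to sequences of one step.

**Theorem 2.** *Let $r=2$.*

- *(a) Suppose $G^S$ has no chordless four-cycle. Then each of global identification, local identification and full rank holds throughout $\Omega$ if and only if (i) and (ii) hold. For these graphs, (i) and (ii) are equivalent to (i) and (ii′).*
- *(b) For general graphs, the pair of conditions (i) and (ii′) is neither sufficient nor necessary for full rank throughout $\Omega$.*
- *(c) Deciding whether $D(\beta)$ has full rank throughout $\Omega$ is coNP-hard. This holds even if all variables are binary and the input lists all complete sets of the graph.*

Conditions (i) and (ii′) can be checked in time polynomial in $p$, by a search among the complete sets. By (c), no condition with that property characterizes full rank on $\Omega$ unless P = NP.

Part (b) rests on the next two examples, in which $S=O$ and all variables are binary.

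**Example 2.** Let $G^O$ have the edges $12,23,34,14,15$. The set $\{2,4,5\}$ is stable, so (i) holds. Condition (ii′) follows from the sequences
$$\{1,2\},\{3,4\},\{5\};\qquad \{1,4\},\{2,3\},\{5\};\qquad \{1,5\},\{3\}.$$
Take any $f$ with non-zero coefficients, and let
$$g_1=1+x_1+\dots+x_5-x_1x_2-x_2x_3-x_3x_4-x_1x_4-x_1x_5 .$$
This is a point of $\Omega$. The function $a=x_1x_2-x_1x_4$ belongs to $V_O$, and $g_1=2$ wherever $a\ne0$. Move $\log\mu_0$ in the direction $-e^2a$ and $\log\mu_1$ in the direction $a$. The derivative of $\mu$ is $\mu_0a(e^{g_1}-e^2)=0$, so $D(\beta)$ does not have full rank.

The block triangular form used in [15] breaks down here, because the rows indexed by $\{1,2,4\}$ and $\{1,2,3,4\}$ serve both $\{1,2\}$ and $\{1,4\}$.

**Example 3.** Let $\bar G^O$ consist of the six-cycle $1,2,\dots,6$, the edge $78$, and all edges between $\{7,8\}$ and $\{1,3,5\}$. The pairs $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$ are cliques of $G^O$. In a sequence as in (ii′), each of these pairs can be followed only by one of the other two. So (ii′) fails. Nevertheless, $D(\beta)$ has full rank throughout $\Omega$, as shown in Appendix B.

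## 4. Identification with one hidden variable

In this section $S=O$, so the functions $\log\mu_k$ range freely over $V_O$. A dot denotes the derivative in a direction $\dot\beta$. We start with stable sets, on which (2) gives a latent class model.

**Lemma 1.** *Let $\beta\in\Omega_\kappa$ and let $J$ be stable. Restrict all functions to the cells supported in $J$.*

- *(a) If $|J|\ge s$, then $\mu_0,\dots,\mu_{r-1}$ are linearly independent.*
- *(b) If $|J|\ge m$ and $\mu'=\mu$, then the $\mu'_k$ are a permutation of the $\mu_k$.*
- *(c) If $|J|\ge m$ and $\dot\mu=0$, then $\dot\mu_k=0$ for all $k$.*

*Proof.* See Appendix A. ∎

The next definition lets us treat global identification and full rank together.

**Definition 2 (Settled set).** Let $\beta\in\Omega_\kappa$. Fix either a parameter $\beta'$ with $\mu'=\mu$, or a vector $\dot\beta$ in the kernel of $D(\beta)$. Put $\eta_k=\mu_k'-\mu_k$ in the first case and $\eta_k=\dot\mu_k$ in the second. A set $B$ is settled if every $\eta_k$ vanishes on the cells supported in $B$.

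By (2), a non-empty stable set is settled as soon as each of its nodes is. If all cliques are settled, then $\beta'=\beta$ in the first case and $\dot\beta=0$ in the second. The following step inverts a known conditional table, a device used for small networks in [3].

**Lemma 2.** *If $J$ is a settled stable set with $|J|\ge s$, then $T(J)$ is settled.*

*Proof.* Let $x$ be supported in $T(J)$. For every $y$ supported in $J$, (2) gives
$$0=\sum_k\eta_k(x+y)=\sum_k\eta_k(x)\,\mu_k(y)/\mu_k(0).$$
Lemma 1(a) yields $\eta_k(x)=0$ for all $k$. ∎

**Remark 1.** Let $r=2$ and $\beta\in\Omega_2$, and suppose $\bar G^O$ is connected and contains a triangle. For any kernel vector, Lemma 1(c) settles the triangle. Lemma 2, with $s=1$, then settles every node, and hence every set $B$ with $T(B)\ne\varnothing$.

**Lemma 3.** *Let $G^O$ be decomposable.*

- *(a) If $J\neq J'$ are stable sets of maximum size, some node of $J'\setminus J$ has exactly one neighbour in $J$.*
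- *(b) For each non-empty complete set $C$, some stable set of maximum size contains $\alpha(T(C))$ nodes of $T(C)$.*

*Proof.* See Appendix A. ∎

**Proposition 1.** *Under the hypothesis of Theorem 1, conditions (i) and (ii) imply global identification and full rank at every $\beta\in\Omega_\kappa$.*

*Proof.* Fix $\beta'$ or $\dot\beta$ as in Definition 2, and let $J$ be a stable set of maximum size. By (i) and Lemma 1, $J$ is settled, after relabelling the classes of $\beta'$ if necessary. By Lemma 2, it suffices to find a settled identifying set for each clique.

*Case 1: $m=3$.* Here $s\le2$. First note that a stable triple containing a settled node $v$ is settled. For $\dot\beta$, this is Lemma 1(c). For $\beta'$, the permutation in Lemma 1(b) must be the identity, because the vectors $u_{vk}$ are distinct.

Let $v\notin J$. Since $J$ has maximum size, $v$ has a neighbour $j\in J$. By (ii), the complete set $\{v,j\}$ has an identifying set $B$. If $s=1$, Lemma 2 applied to $\{j\}$ settles $B$. If $s=2$, the preceding observation applied to $B\cup\{j\}$ settles $B$. Lemma 2 applied to $B$ now settles $v$. So all nodes are settled, and therefore all identifying sets are.

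*Case 2: $G^O$ is decomposable.* Let $J'\ne J$ be another stable set of maximum size. Take $v\in J'\setminus J$ with a unique neighbour $j\in J$, as in Lemma 3(a). Then $j\notin J'$. Since $|J|-1\ge s$, Lemma 2 applied to $J\setminus\{j\}$ settles $v$. Exchanging $j$ for $v$ gives a settled stable set of maximum size that shares one more node with $J'$. By induction, every stable set of maximum size is settled. By Lemma 3(b) and (ii), each clique has an identifying set inside one of them. ∎

For necessity we need a function in $V_O$ that responds to every variable at the cell $0$ but takes few values. We use the following theorem of Pach [11].

> Let $H$ be a finite non-empty triangle-free graph in which every stable set has a common neighbour. Then $H$ is a blow-up of an Andrásfai graph. In particular, there are $q\ge1$ and a map $\phi$ from its nodes to $\mathbb Z/(3q-1)\mathbb Z$ such that $u$ and $v$ are adjacent exactly when $\phi(u)-\phi(v)\in\{q,\dots,2q-1\}$.

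Write $z_v=\mathbf 1\{x_v\ne0\}$ and $t_v=\min(x_v,\kappa-1)$.

**Lemma 4.** *Suppose either that $G^B$ is decomposable, or that $B=O$, $\alpha(O)\le2$ and $T(C)\ne\varnothing$ for every clique $C$. Then some $N_B\in V_B$ takes values in $\{0,1,\dots,(\kappa-1)\alpha(B)\}$ and satisfies $N_B(ae_v)=\min(a,\kappa-1)$ for all $v\in B$ and all $a$.*

*Proof.* We orient the edges of $G^B$ so that the out-neighbours of each node $v$ form a complete set $F(v)$. Orientations of this kind were studied in [13].

In the decomposable case, orient along a perfect elimination ordering. In the other case, Pach's theorem applies to $\bar G^O$. Distinct nodes $u,v$ are then adjacent in $G^O$ exactly when $\phi(u)-\phi(v)\in\{-(q-1),\dots,q-1\}$. Orient from $v$ to $u$ if this difference lies in $\{1,\dots,q-1\}$, or if it is zero and $v<u$. Each $F(v)$ lies in $q$ consecutive positions, so it is complete.

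Now put
$$N_B=\sum_{v\in B}t_v\prod_{u\in F(v)}(1-z_u). \tag{3}$$
Each term depends only on the complete set $\{v\}\cup F(v)$, so $N_B\in V_B$. The terms of two adjacent nodes cannot both be non-zero, which gives the bound. The values at the cells $ae_v$ are read off from (3). ∎

**Proposition 2.** *Under the hypothesis of Theorem 1, if (i) or (ii) fails, then local identification fails at some $\beta\in\Omega_\kappa$.*

*Proof.* Let $N\in V_O$ satisfy $N(ae_v)=\min(a,\kappa-1)$ for all $v$ and $a$. For positive $w_k$ and distinct positive $\theta_k$, set
$$\mu_k=w_k\theta_k^{N}. \tag{4}$$
The first $\kappa$ entries of $u_{vk}$ are $1,\theta_k,\dots,\theta_k^{\kappa-1}$. By the Vandermonde determinant, (4) is a point of $\Omega_\kappa$.

*Suppose (ii) fails for a clique $C$.* Put $T=T(C)$. Then $\alpha(T)\le s-1$, so $(\kappa-1)\alpha(T)\le r-2$. The graph $G^T$ is decomposable. Indeed, either $G^O$ is decomposable, or $s\le2$ and $T$ is complete or empty. For each $v\notin C\cup T$ choose a neighbour $j(v)\in C$, and use (4) with
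$$N=N_T+\sum_{v\in C}t_v+\sum_{v\notin C\cup T}t_v(1-z_{j(v)}),$$
where $N_\varnothing=0$.

Let $\chi=\prod_{v\in C}\mathbf 1\{x_v=1\}$. Where $\chi=1$, we have $N\in\{|C|,\dots,|C|+r-2\}$. Choose a non-zero $c\in\mathbb R^r$ with $\sum_kc_kw_k\theta_k^{\,i}=0$ for these $r-1$ exponents $i$. For small $\varepsilon$, the functions $\mu_k(1+\varepsilon c_k\chi)$ belong to the model, because $C$ is complete. Their sum is $\mu$, so local identification fails.

*Suppose (ii) holds and (i) fails.* Then Lemma 4 applies with $B=O$. Use (4) with $N=N_O$, which is at most $(\kappa-1)(m-1)\le2r-2$. As for binomial mixtures [17], $\mu$ depends on $(w,\theta)$ only through the moments
$$\sum_kw_k\theta_k^{\,i},\qquad 0\le i\le2r-2 .$$
The derivative of this moment map has rank $2r-1$, since a polynomial of degree at most $2r-2$ with $r$ double roots is zero. Its level set through $(w,\theta)$ is therefore locally a curve. Distinct points of the curve give distinct $\beta$, because $N$ takes the values $0$ and $1$. ∎

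When the conditions of Theorem 1 fail, the points where identification breaks down can often still be confined to an explicit set. Let $M_v(x)$ be the $l_v\times r$ matrix whose $(a,k)$ entry is $\mu_k$ at the cell obtained from $x$ by setting $x_v=a$.

**Proposition 3.** *Suppose $\bar G^O$ is connected and contains an odd cycle. If $M_v(x)$ has rank $r$ for all $v$ and $x$, then the model is globally identified at $\beta$ and $D(\beta)$ has full rank.*

*Proof.* See Appendix A. ∎

Odd cycles play the same role in the Gaussian single-factor model [14, 18].

**Remark 2.** Let $r=2$. A clique meets every component of $\bar G^O$, and hence so does each term of a sequence in (ii′). So (i) and (ii′) imply that $\bar G^O$ is connected and has a triangle. For binary variables, Proposition 3 therefore gives a valid form of the sufficiency claim of [15], with a global conclusion. It holds outside the hyperplanes $g_1(x+e_v)=g_1(x)$, where $x_v=0$.

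## 5. Concluding remarks

For a binary hidden variable, global identification, local identification and full rank throughout $\Omega_2$ are equivalent, and they can be read from the graph. Passing to the smaller set $\Omega$ changes nothing for graphs without chordless four-cycles. For general graphs it makes the full rank question coNP-hard.

An extension to more than two hidden levels was proposed in [15]. Theorem 1 provides one for all decomposable graphs, and for all graphs when $3\kappa\ge2r+2$. We have no characterization for non-decomposable graphs when $3\kappa<2r+2$. The first open case is that of three classes and binary observed variables.

## Appendix A: Proofs of derivations in Section 4

### Proof of Lemma 1

On the cells supported in $J$ we have $\mu_k=w_k\bigotimes_{v\in J}u_{vk}$, where $w_k=\mu_k(0)$. We use the following consequence of $\beta\in\Omega_\kappa$. Given $v$, a class $k$, and at most $\kappa-1$ other classes $l$, some linear form equals $1$ on $u_{vk}$ and vanishes on those $u_{vl}$.

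(a) Fix $k$, and distribute the other $r-1$ classes among the nodes of $J$, at most $\kappa-1$ to each. The tensor product of the corresponding forms vanishes on $\mu_l$ for $l\neq k$, but not on $\mu_k$.

(b) We use the multiway form of Kruskal's theorem [10, 12]. Consider a sum of $r$ product tensors of order $d\ge3$, in which any $\kappa$ factors in the same mode are linearly independent. If $d\kappa\ge2r+d-1$, then the summands are unique up to order among all decompositions into $r$ product tensors. With $d=|J|\ge m$, this inequality holds.

(c) Fix $v\in J$, a class $k$, and a set $L$ of $\kappa-2$ other classes. Let $\ell_v$ be any linear form vanishing on $u_{vk}$ and on $u_{vl}$ for $l\in L$.

List each class of $L$ once, and each remaining class other than $k$ twice in succession. The list has $2r-\kappa\le(|J|-1)(\kappa-1)$ entries. Deal it cyclically to the nodes of $J\setminus\{v\}$, of which there are at least two. Each node $j$ receives at most $\kappa-1$ classes, and the two copies of a class go to different nodes. Let $\ell_j$ equal $1$ on $u_{jk}$ and vanish on the vectors of the classes dealt to $j$.

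Apply $\bigotimes_{j\in J}\ell_j$ to $\sum_l\dot\mu_l=0$. For $l\ne k$, two factors of $\mu_l$ are annihilated, so every term in the product rule vanishes. What remains is $w_k\ell_v(\dot u_{vk})=0$. Hence $\dot u_{vk}$ lies in the span of $u_{vk}$ and the $u_{vl}$, $l\in L$.

Let $L$ run over the subsets of size $\kappa-2$ of a fixed set of $\kappa-1$ classes other than $k$. By linear independence, $\dot u_{vk}$ is a multiple of $u_{vk}$. Its first entry is zero, so $\dot u_{vk}=0$. This holds for all $v$ and $k$, and (a) then gives $\dot w_k=0$. ∎

### Proof of Lemma 3

(a) Let $d=|J'\setminus J|$. The subgraph on the symmetric difference of $J$ and $J'$ is bipartite and decomposable. It is therefore a forest, with at most $2d-1$ edges. So some node of $J'\setminus J$ has at most one neighbour in $J$. It has at least one, because $J$ has maximum size.

(b) We use induction on $|O|$, and may assume $T(C)\ne\varnothing$. Let $B$ be a component of $G^{T(C)}$, and let $B'$ be the set of its neighbours outside $B$. Each node of $B'$ lies outside $C$ and has a neighbour in $C$. If two nodes of $B'$ were non-adjacent, shortest paths joining them through $B$ and through $C$ would form a chordless cycle of length at least four. So $B'$ is complete.

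A node is simplicial if its neighbours form a complete set. By Dirac's lemma [6], a decomposable graph is either complete or has two non-adjacent simplicial nodes. Applied to $G^{B\cup B'}$, this gives a simplicial node $v\in B$, which is also simplicial in $G^O$.

Deleting $v$ and its neighbours leaves $C$ intact, and lowers both $\alpha(O)$ and $\alpha(T(C))$ by exactly one. Apply the induction hypothesis to the smaller graph, and add $v$ to the resulting stable set. ∎

### Proof of Proposition 3

Let $\Delta(x)=\operatorname{diag}(\mu_0(x),\dots,\mu_{r-1}(x))$. Take non-adjacent nodes $i,j$, and hold the other variables as in $x$. The resulting two-way table of $\mu$ is $M_i\Delta^{-1}M_j^T$, which has rank $r$.

Suppose $\mu'=\mu$. Comparing column spaces gives $M'_i=M_iQ_i$ for a unique invertible matrix $Q_i(x)$, and then
$$Q_i\Delta'^{-1}Q_j^T=\Delta^{-1}.$$
So nodes with a common neighbour in $\bar G^O$ have the same matrix $Q_i(x)$. Any two nodes are joined in $\bar G^O$ by a walk of even length, so all the $Q_i(x)$ equal one matrix $Q(x)$. As $Q_i(x)$ does not depend on $x_i$, the matrix $Q$ is constant.

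Now $Q^T\Delta(x)Q=\Delta'(x)$ is diagonal for every $x$, and the $\Delta(x)$ span all diagonal matrices. Hence each row of $Q$ has exactly one non-zero entry. From $M_i'\mathbf 1=M_i\mathbf 1$ we get $Q\mathbf 1=\mathbf 1$. So $Q$ is a permutation matrix, which proves global identification.

Suppose next that $\dot\mu=0$. Differentiating the table gives $\dot M_i=M_iR_i$ for a unique matrix $R_i(x)$, and
$$\Delta R_i+R_j^T\Delta=\dot\Delta .$$
As before, all the $R_i(x)$ equal one constant matrix $R$. For $k\ne l$ we obtain $\mu_kR_{kl}+\mu_lR_{lk}=0$ in every cell, so $R$ is diagonal. Finally $\dot M_i\mathbf 1=0$ gives $R\mathbf 1=0$. Thus $R=0$ and $\dot\beta=0$. ∎

## Appendix B: Proofs of Theorems 1 and 2

### Proof of Theorem 1

Put $g=(g_1,\dots,g_{r-1})$ and $\Lambda(g)=\log\sum_ke^{g_k}$, so that $\log\mu=f+\Lambda(g)$. A function in $V_O$ that depends only on the variables in $S$ belongs to $V_S$. Hence $\mu'=\mu$ exactly when $\Lambda(g)-\Lambda(g')$ belongs to $V_S$ and equals $f'-f$. Likewise, $\dot\mu=0$ exactly when $\dot\Lambda$ belongs to $V_S$ and equals $-\dot f$.

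Global identification, local identification and full rank therefore depend only on $G^S$ and $g$. So does membership of $\Omega_\kappa$, because $f$ rescales the entries of all the $u_{vk}$ in the same way. We may thus assume $S=O$.

By Proposition 1, conditions (i) and (ii) imply (a) and (b). Each of (a) and (b) implies (c). By Proposition 2, (c) implies (i) and (ii). ∎

### Proof of Theorem 2

As above, we may assume $S=O$ and choose $f$ freely. We write $g=g_1$.

**Part (a).** Sufficiency follows from Theorem 1, since $\Omega\subseteq\Omega_2$. For necessity, take
$$g=1+X,\qquad X=\sum_{I\ne\varnothing\text{ complete}}(-1)^{|I|-1}\prod_{v\in I}z_v .$$
All corner point coefficients of $g$ are $\pm1$, so this gives a point of $\Omega$.

Suppose (ii) fails, so that $T(C)=\varnothing$ for a clique $C$. Let $J$ be a non-empty complete set disjoint from $C$. The sets of neighbours in $C$ of the nodes of $J$ are non-empty. They are also nested, since two incomparable ones would give a chordless four-cycle. Hence
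$$C_J=\{v\in C:\ v\text{ is adjacent to every node of }J\}\ne\varnothing. \tag{5}$$
Let $\chi=\prod_{v\in C}\mathbf 1\{x_v=1\}$. Where $\chi=1$, the terms of $X$ with $I\setminus C=J$ form an alternating sum over the subsets of $C_J$, and so they cancel. The terms with $I\subseteq C$ sum to $1$. Thus $g=2$ where $\chi=1$. For small $\varepsilon$, the functions $\mu_0(1+\varepsilon e^2\chi)$ and $\mu_1(1-\varepsilon\chi)$ belong to the model and have sum $\mu$. So local identification fails.

Suppose (ii) holds and (i) fails. Use the orientation obtained from Pach's theorem in Lemma 4. Each non-empty complete set $I$ has $T(I)\neq\varnothing$, so it lies in $q$ consecutive positions. Hence exactly one $v\in I$ satisfies $I\setminus\{v\}\subseteq F(v)$. Expanding (3) with $\kappa=2$ now gives $N_O=X$. The second part of the proof of Proposition 2, with $w=\theta=(1,e)$, shows that local identification fails.

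Finally, (ii) implies (ii′). Conversely, assume (i) and (ii′), and suppose $T(C)=\varnothing$ for a clique $C$. Then $|C|>1$ by (i). The set $S_1$ in (ii′) is disjoint from $C$, and $C_{S_1}=\varnothing$. This contradicts (5).

**Notation for (b) and (c).** All variables are now binary. We identify a cell with its support, and write $x^I=\prod_{v\in I}x_v$ and $g=\sum_I\gamma_Ix^I$. Setting $a=\dot\mu_1/\mu_1$ and $b=-\dot\mu_0/\mu_0$ identifies the kernel of $D(\beta)$ with the set of pairs
$$a,b\in V_O,\qquad b=e^ga. \tag{6}$$
For any function $h=\sum_Ih_Ix^I$ and disjoint sets $A,B$, we have
$$\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,h(A\cup B')=\sum_{B\subseteq I\subseteq A\cup B}h_I. \tag{7}$$

**Part (b).** Example 2 disproves sufficiency. It remains to prove full rank in Example 3. Let $\beta\in\Omega$, and let $a,b$ satisfy (6).

The cliques are $\{1,3,5\}$, $\{2,4,6,7\}$, $\{2,4,6,8\}$ and the three pairs named in the example. The only complete sets $I$ with $T(I)=\varnothing$ are the three pairs and those containing $\{2,4,6\}$. By Remark 1, all other coefficients of $a$ and $b$ vanish.

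Let $P,P'$ be two of the pairs. On subsets of $P\cup P'$ we have $a=a(P)x^P+a(P')x^{P'}$, and similarly for $b$. Suppose $a(P)\ne0$. Then (6) gives $g(P\cup\{v\})=g(P)$ for each $v\in P'$. As $P'$ is a clique, (7) gives $g(P\cup P')=g(P)+\gamma_{P'}$. At the cell $P\cup P'$, equation (6) reads
$$e^{g(P\cup P')}\{a(P)+a(P')\}=e^{g(P)}a(P)+e^{g(P')}a(P').$$
Since $\gamma_{P'}\ne0$, this forces $a(P')\ne0$. By symmetry $g(P\cup P')=g(P')+\gamma_P$, and therefore
$$\frac{a(P)}{1-e^{-\gamma_P}}=-\frac{a(P')}{1-e^{-\gamma_{P'}}}.$$
The three pairs would thus give three non-zero numbers, any two of which are opposite. This is impossible, so $a$ and $b$ vanish at all three pairs.

It follows that $a$ and $b$ do not depend on $x_1$ or $x_3$. Suppose $a(I)\ne0$ for a complete set $I\supseteq\{2,4,6\}$. Then $g(I\cup B')$ is the same for all $B'\subseteq\{1,3\}$. By (7), $\gamma_{\{1,3\}}=0$, contrary to $\beta\in\Omega$. Hence $a=b=0$.

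**Part (c).** We reduce from SET SPLITTING, which is NP-complete for sets of size two or three [8, problem SP4]. The input is a family of such subsets of $\{1,\dots,\nu\}$, $\nu\ge2$. The question is whether signs can be given to the elements so that every set contains both signs.

*Step 1: a system of constraints.* Given real numbers $c_i$, call an index set $Y$ *balanced* if each $i\in Y$ belongs to a subset of $Y$ over which $c$ sums to zero. Introduce new indices $1',\dots,\nu'$. Let $\mathcal Y$ consist of the given sets, the sets $\{i,i'\}$, and the sets $\{i,i',j\}$ for distinct $i,j\le\nu$.

The new sets are balanced exactly when $c_{i'}=-c_i$ and $c_j\in\{0,c_i,-c_i\}$ for all distinct $i,j$. For $c\ne0$, this forces all the $|c_i|$ to be equal and positive. A given set is then balanced exactly when it contains both signs. So a splitting exists if and only if some $c\ne0$ balances every set in $\mathcal Y$.

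*Step 2: the graph.* Assign a code word $\omega_i\in\{0,1\}^d$ to each of the $2\nu$ indices, with the following property. For every triple $Y$ and every $i\notin Y$, some coordinate is constant on the words of $Y$ and takes the other value on $\omega_i$. This is a frameproof code in the sense of [5].

A random coordinate serves a given pair $(Y,i)$ with probability $1/8$. The method of conditional expectations therefore finds, in polynomial time, a coordinate serving at least one eighth of the pairs not yet served. So $d=O(\log\nu)$ suffices. We repeat each coordinate twice, so that no two code words differ in just one place.

A *face* of $\{0,1\}^d$ is obtained by fixing some coordinates and leaving the others free. For $1\le|Y|\le3$, let $\Phi_Y$ be the smallest face containing the words of $Y$. It contains no other code word. Let $\mathcal F$ consist of the faces $\Phi_Y$, $Y\in\mathcal Y$, and the faces $\{\omega\}$ for which $\omega$ is not a code word.

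Let $W=\{1,\dots,d\}\times\{0,1\}$. For a word $\omega$, put $W_\omega=\{(j,\omega(j)):j\le d\}$. For a face $\Phi$, obtain $Z_\Phi$ from $W$ by removing each $(j,\sigma)$ such that $\Phi$ fixes coordinate $j$ at $\sigma$. The graph $G^O$ has exactly the following nodes and edges:

- the nodes of $W$, pairwise adjacent except for the pairs $(j,0),(j,1)$;
- a node $u$, adjacent to all of $W$;
- a node $v_*$, adjacent only to $u$;
- for each $\Phi\in\mathcal F$, a node $v_\Phi$ with neighbourhood $Z_\Phi$.

This graph has at most $(|\mathcal F|+3)3^d$ complete sets. That number is polynomial in $\nu$, and the sets can be listed in polynomial time.

*Step 3: rank deficiency gives a splitting.* Let $\beta\in\Omega$, and let $a\ne0$ and $b$ satisfy (6). The complement $\bar G^O$ is connected and contains a triangle. A complete set $I$ containing neither $u$ nor $v_*$ has $v_*\in T(I)$. One containing $v_*$ has $v_\Phi\in T(I)$. By Remark 1,
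$$a=x_u\tilde a,\qquad b=x_u\tilde b,\qquad \tilde a,\tilde b\in V_W .$$
Let $g_\Phi\in V_{Z_\Phi}$ be the change in $g$ when $x_{v_\Phi}$ passes from $0$ to $1$. All its coefficients are non-zero. As $a$ and $b$ do not depend on $x_{v_\Phi}$, (6) gives
$$\tilde a\,g_\Phi=0\qquad(\Phi\in\mathcal F). \tag{8}$$

If $\omega$ is not a code word, $g_{\{\omega\}}$ is a non-zero constant on the subsets of $W_\omega$. So the coefficients of $\tilde a$ on those subsets vanish. Every complete subset of $W$, other than the sets $W_{\omega_i}$, lies in such a $W_\omega$. Therefore
$$\tilde a=\sum_ic_i\,x^{W_{\omega_i}},\qquad c\ne0. \tag{9}$$

Let $i\in Y\in\mathcal Y$ and $\Phi=\Phi_Y$. Let $B$ consist of the nodes $(j,1-\omega_i(j))$ with $j$ free in $\Phi$. Apply (7) to $g_\Phi$ with $A=W_{\omega_i}$. Each node of $A$ is either outside $Z_\Phi$ or non-adjacent to a node of $B$. So the right side is the coefficient of $x^B$, which is non-zero.

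Hence $g_\Phi(A\cup B')\ne0$ for some $B'\subseteq B$, and (8) gives $\tilde a(A\cup B')=0$. By (9), this value is the sum of $c$ over a set of indices that contains $i$ and whose words lie in $\Phi_Y$. That set is a subset of $Y$. So $Y$ is balanced.

*Step 4: a splitting gives rank deficiency.* Let $c\ne0$ balance every set in $\mathcal Y$, and define $\tilde a$ by (9). For a face $\Psi$, let $c(\Psi)$ be the sum of the $c_i$ with $\omega_i\in\Psi$, and put
$$\delta_\Psi=\prod_{j=1}^d\Big(1-\sum_{\sigma:(j,\sigma)\in Z_\Psi}x_{(j,\sigma)}\Big)=\sum_{I\subseteq Z_\Psi\text{ complete}}(-1)^{|I|}x^I .$$
Here and below the sum includes $I=\varnothing$.

Suppose $\tilde a(x)\delta_\Psi(x)\ne0$. Then $x$ meets every pair $\{(j,0),(j,1)\}$. It must contain both nodes when $j$ is free in $\Psi$, and only the node with the fixed value otherwise. Hence $\tilde a(x)=c(\Psi)$. This shows that $\tilde a\,\delta_\Psi=0$ whenever $c(\Psi)=0$.

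For $\Phi\in\mathcal F$, let $g_\Phi$ be the sum of $\delta_\Psi$ over the faces $\Psi\subseteq\Phi$ with $c(\Psi)=0$. Then $g_\Phi\in V_{Z_\Phi}$ and (8) holds.

We check that no coefficient of $g_\Phi$ is zero. A complete set $I\subseteq Z_\Phi$ lies in $Z_{\{\omega\}}$ for some $\omega\in\Phi$. This word lies in a face $\Psi\subseteq\Phi$ with $c(\Psi)=0$. If $\omega$ is not a code word, take $\Psi=\{\omega\}$. If $\omega=\omega_i$, then $\Phi=\Phi_Y$ with $i\in Y$, and we take $\Psi=\Phi_{Y'}$ for a zero-sum subset $Y'\subseteq Y$ containing $i$. In both cases $I\subseteq Z_\Psi$. So $x^I$ occurs in at least one summand of $g_\Phi$, and it always occurs with the same sign.

Finally, set
$$g=1+(1-x_u)\Big(x_{v_*}+\sum_{I\subseteq W\text{ complete}}x^I\Big)+\sum_{\Phi\in\mathcal F}x_{v_\Phi}\,g_\Phi .$$
All coefficients of $g$ are non-zero, and $g=1$ wherever $a=x_u\tilde a$ is non-zero. So $b=e^ga$ is a constant multiple of $a$ and belongs to $V_O$. By (6), $D(\beta)$ is rank deficient at a point of $\Omega$.

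Thus $D(\beta)$ has full rank throughout $\Omega$ exactly when no splitting exists. ∎

## References

[1] Alexandr, Y., Coons, J.I. and Sturma, N. (2024). Mixtures of discrete decomposable graphical models. arXiv:2401.15950.

[2] Allman, E.S., Matias, C. and Rhodes, J.A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37** 3099–3132.

[3] Allman, E.S., Rhodes, J.A., Stanghellini, E. and Valtorta, M. (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. *J. Causal Inference* **3** 189–205.

[4] Anandkumar, A., Hsu, D., Huang, F. and Kakade, S.M. (2012). Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.

[5] Boneh, D. and Shaw, J. (1998). Collusion-secure fingerprinting for digital data. *IEEE Trans. Inform. Theory* **44** 1897–1905.

[6] Dirac, G.A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* **25** 71–76.

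[7] Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37** 979–1012.

[8] Garey, M.R. and Johnson, D.S. (1979). *Computers and Intractability.* San Francisco: Freeman.

[9] Gordon, S.L., Mazaheri, B., Rabani, Y. and Schulman, L.J. (2023). Causal inference despite limited global confounding via mixture models. In *Proceedings of the Second Conference on Causal Learning and Reasoning.*

[10] Kruskal, J.B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **18** 95–138.

[11] Pach, J. (1981). Graphs whose every independent set has a common neighbour. *Discrete Math.* **37** 217–228.

[12] Sidiropoulos, N.D. and Bro, R. (2000). On the uniqueness of multilinear decomposition of N-way arrays. *J. Chemometrics* **14** 229–239.

[13] Skrien, D.J. (1982). A relationship between triangulated graphs, comparability graphs, proper interval graphs, proper circular-arc graphs, and nested interval graphs. *J. Graph Theory* **6** 309–316.

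[14] Stanghellini, E. (1997). Identification of a single-factor model using graphical Gaussian rules. *Biometrika* **84** 241–244.

[15] Stanghellini, E. and Vantaggi, B. (2013). Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli* **19** 1920–1937.

[16] Tahmasebi, B., Motahari, S.A. and Maddah-Ali, M.A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.

[17] Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34** 1265–1269.

[18] Vicard, P. (2000). On the identification of a single-factor model with correlated residuals. *Biometrika* **87** 199–205.
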